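# Stochastic convex optimization under a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for convex learning from a Markov chain are usually expressed through its mixing time, which can be huge or infinite even when the spectral gap is large. We determine what the spectral gap alone guarantees. For convex Lipschitz losses on the unit ball of $\mathbb R^d$ and $n$ observations of a stationary chain with relaxation time $\tau$, the minimax excess risk is of order $m^{-1/2}+\min\{\sqrt d/m,\ m^{-1/4}\}$, where $m=n/\tau$. The upper bound is attained by one-pass subgradient methods and extends to all geometrically $\alpha$-mixing processes. The lower bound holds for every learning method, already on finite reversible chains. We also determine the rates for smooth losses and for quadratically regularized risks.

## 1 Introduction

Stochastic convex optimization is the standard model for learning with a convex loss. Given $n$ independent observations and a Lipschitz loss on the Euclidean unit ball, stochastic gradient descent achieves excess risk $O(n^{-1/2})$ in every dimension. Often, however, the observations come from a Markov chain, for example from a sampler or a random walk on a network. The known dimension-free rate is then $(t_{\rm mix}/n)^{1/2}$, where $t_{\rm mix}$ is the mixing time in total variation [1].

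For estimating an expectation from a stationary chain, the mixing time is not needed. The relaxation time $\tau$, that is, the inverse spectral gap, already gives an effective sample size of $m=n/\tau$. Since $t_{\rm mix}$ may be infinite while $\tau$ is a small constant, one would like to know whether learning is governed by $m$ as well.

We answer this question by showing that the minimax excess risk is, up to universal constants,

$$\frac1{\sqrt m}+\min\Big\{\frac{\sqrt d}{m},\ \frac1{m^{1/4}}\Big\}.$$

The relaxation time can therefore replace the mixing time exactly when $d=O(m)$. Beyond this point the rate deteriorates, until it levels off at $d\approx m^{3/2}$.

Most earlier work on optimization with dependent data controls the dependence in total variation. This includes the mirror descent analysis of [1], the online-to-batch conversions of [2], the adaptive method of [3], and the more recent results in [4, 5, 6]. The lower bounds in [1, 6] use processes that repeat each observation many times, so they do not separate the two time scales. The spectral bounds of [7] contain constants that depend on the finite state space.

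We know of two approaches that avoid the mixing time. First, chains with a spectral gap satisfy Bernstein inequalities [8]. Inserting these into the analysis of empirical risk minimization in [9] leads to $m^{-1/2}+d/m$ up to logarithms. Second, Steinwart, Hush, and Scovel [10] proved consistency of support vector machines for $\alpha$-mixing data by applying a Hilbert space covariance inequality to a single sample-independent subgradient. In our setting this technique leads to $m^{-1/4}$, and we use it in Proposition 2.5. Our upper bound improves on both rates for $m^{1/2}\ll d\ll m^{3/2}$. We are not aware of an earlier lower bound larger than $m^{-1/2}$.

Our method follows the localization scheme that Feldman, Koren, and Talwar [11] developed for private optimization, with a proximal telescoping argument as in [12]. The new ingredient is a decoupling theorem. If two estimates are averaged and then perturbed by Gaussian noise proportional to their distance, the result is almost independent of the future in total variation, although the process is only $\alpha$-mixing. The lower bound combines a penalty with exponentially many directions, as in Feldman's construction [13], with a Gaussian fingerprinting argument of the kind used in [14, 15]. An expander walk hides the relevant penalty from every learning method.

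Section 2 introduces the setting and presents the upper bounds. Section 3 describes the hard chains and states the minimax rates. All proofs are collected in Section 4.

## 2 Upper Bounds for Strongly Mixing Processes

We describe the processes in Subsection 2.1 and the learning problem in Subsection 2.2. Subsection 2.3 contains dimension-free bounds for stochastic gradient descent, and Subsection 2.4 improves them in moderate dimensions.

### 2.1 Mixing Coefficients and Spectral Gaps

For sub-$\sigma$-algebras $\mathcal A,\mathcal B$ of a probability space $(\Omega,\mathcal F,\mathbb P)$, let

$$\alpha(\mathcal A,\mathcal B):=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|.$$

Let $X$ and $X'$ be bounded random variables in a separable Hilbert space, measurable with respect to $\mathcal A$ and $\mathcal B$, respectively. Grothendieck's inequality implies (see [16, Lemma 2.2])

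$$|\mathbb E\langle X,X'\rangle-\langle \mathbb EX,\mathbb EX'\rangle|\le 10\,\alpha(\mathcal A,\mathcal B)\,\|X\|_\infty\|X'\|_\infty .\tag{1}$$

**Definition 2.1.** Let $Z$ be a measurable space and $\tau\ge1$.

i) $\mathfrak A_\tau$ is the class of identically distributed $Z$-valued processes $(Z_i)_{i\ge1}$ with
$$\alpha\big(\sigma(Z_1,\dots,Z_i),\sigma(Z_{i+k},Z_{i+k+1},\dots)\big)\le e^{-k/\tau},\qquad i,k\ge1.$$

ii) $\mathfrak M_\tau$ is the class of stationary reversible Markov chains on finite subsets of $Z$ whose transition operator has norm at most $1-1/\tau$ on the centered functions in $L_2(P)$.

Here and below, $P$ denotes the common distribution of the $Z_i$.

By the Markov property, the covariance of a past and a future event equals that of two $[0,1]$-valued functions of $Z_i$ and $Z_{i+k}$. Hence every stationary chain satisfying the norm bound in ii) belongs to $\mathfrak A_\tau$, whether or not it is finite or reversible. In particular, $\mathfrak M_\tau\subset\mathfrak A_\tau$.

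**Example 2.2.** The random walk on a bounded-degree expander with $N$ vertices has $\tau=O(1)$, whereas its mixing time is of order $\log N$.

**Example 2.3.** Let the coordinates of $Z_i\in\mathbb R^{\mathbb N}$ be independent stationary Gaussian AR(1) processes with coefficient $a\in(0,1)$. This chain satisfies the norm bound with $\tau=1/(1-a)$. By the law of large numbers across coordinates, the distribution of $(Z_1,Z_{1+k})$ is singular with respect to $P\otimes P$ for every $k$. The chain therefore has infinite mixing time and is not $\beta$-mixing. See [17] for a finite-dimensional version of this effect.

If we keep only every $\lceil\tau\rceil$-th observation of a process in $\mathfrak A_\tau$, starting with the first, we obtain a process in $\mathfrak A_1$. At least $n/(2\tau)$ of the first $n$ observations remain. It thus suffices to state the upper bounds for $\mathfrak A_1$.

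### 2.2 Losses, Risks, and Learning Methods

Let $W$ be the closed Euclidean unit ball of $\mathbb R^d$ and $\Pi$ the projection onto $W$.

**Definition 2.4.** A *loss* is a measurable function $L:Z\times\mathbb R^d\to\mathbb R$ such that each $L(z,\cdot)$ is convex and $1$-Lipschitz, normalized by $L(z,0)=0$. It is *$H$-smooth* if each $L(z,\cdot)$ has an $H$-Lipschitz gradient. For $H=\infty$ no smoothness is required. The *risk* is $\mathcal R(w):=\mathbb E_{z\sim P}L(z,w)$, and $\mathcal R^*:=\min_W\mathcal R$.

A *learning method* is a measurable, possibly randomized map from $Z^n$ to $W$. It may depend on $L$, $n$, $H$, and $\tau$. For a class $\mathfrak P$ of processes we put

$$\mathcal E_n(\mathfrak P,d,H):=\sup_{Z,L}\ \inf_{\hat w}\ \sup_{(Z_i)\in\mathfrak P}\ \big(\mathbb E\,\mathcal R(\hat w(Z_1,\dots,Z_n))-\mathcal R^*\big),$$

where $L$ ranges over the $H$-smooth losses and $\hat w$ over the learning methods.

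For $\mu>0$ we also consider the strongly convex objective $\mathcal R^\mu(w):=\mathcal R(w)+\frac\mu2\|w\|^2$. The quantity $\mathcal E_n^\mu(\mathfrak P,d,H)$ is defined in the same way for $\mathcal R^\mu$, with both the output and the minimum taken in all of $\mathbb R^d$.

### 2.3 Stochastic Gradient Descent

For a center $u\in W$ and $\lambda>0$, let $p_{u,\lambda}$ be the minimizer over $W$ of

$$G_{u,\lambda}(w):=\mathcal R(w)+\tfrac\lambda2\|w-u\|^2 .$$

Let $\nabla L(z,w)$ be a measurable choice of subgradient. Given $k$ observations, the method $\mathrm{SGD}(u,\lambda)$ starts at $w_1:=u$ and computes

$$w_{t+1}:=\Pi\Big(w_t-\eta_t\big(\nabla L(Z_t,w_t)+\lambda(w_t-u)\big)\Big),\qquad \eta_t:=\frac2{\lambda(t+1)} .$$

It returns $\bar w:=\frac2{k(k+1)}\sum_{t=1}^k t\,w_t$. These step sizes and weights are those of [18].

**Proposition 2.5.** *For every process in $\mathfrak A_1$ and all fixed $u\in W$, $\lambda>0$, and $k\ge1$, we have $\|\bar w-u\|\le1/\lambda$ and*

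$$\mathbb E\|\bar w-p_{u,\lambda}\|^2\le\frac{176}{\lambda^2k}.\tag{2}$$

*If $L$ is $H$-smooth, then in addition*

$$\mathbb E\,G_{u,\lambda}(\bar w)-G_{u,\lambda}(p_{u,\lambda})\le\frac{88(\lambda+H)}{\lambda^2k}.\tag{3}$$

Take $u=0$ and $k=n$. Since $\mathcal R$ is $1$-Lipschitz and $G_{0,\lambda}(p_{0,\lambda})\le\mathcal R^*+\lambda/2$, we obtain

$$\mathbb E\,\mathcal R(\bar w)-\mathcal R^*\le\frac\lambda2+\min\Big\{\frac{14}{\lambda\sqrt n},\ \frac{88(\lambda+H)}{\lambda^2n}\Big\}.\tag{4}$$

The choices $\lambda=n^{-1/4}$ and $\lambda=n^{-1/2}+(H/n)^{1/3}$ both make the right side $O(\lambda)$.

The distance bound (2) has the same order as for independent data, but the risk bound (4) does not. The usual argument for the risk needs $L(Z_t,w_t)$ to be almost unbiased for $\mathcal R(w_t)$. This expression is nonlinear in $w_t$, so (1) does not apply to it.

### 2.4 Decoupling and Localization

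One way to improve (4) is to restart the method at $\bar w$ with a larger $\lambda$. The new center is then dependent on the later observations, whereas Proposition 2.5 requires a fixed center. The classical coupling for $\alpha$-mixing variables deteriorates with the number of values of the coupled variable [19], and it has no dimension-free analogue [20]. The following theorem removes the dependence by adding noise.

**Theorem 2.6.** *Let $\mathcal A,\mathcal B,\mathcal C$ be $\sigma$-algebras with $\alpha(\mathcal A,\mathcal B)\le\delta$ and $\alpha(\mathcal A\vee\mathcal B,\mathcal C)\le\delta$, where $\delta\in(0,1]$. Let $X$ and $X'$ be $\mathbb R^d$-valued and measurable with respect to $\mathcal A$ and $\mathcal B$, respectively. Let $\sigma$ be an $\mathcal A\vee\mathcal B$-measurable variable taking at most $K$ values, all positive, such that $\|X-X'\|^2\le8b\sigma^2$ for a constant $b$. Put*

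$$Y:=\tfrac12(X+X')+\sigma\xi ,$$

*where $\xi\sim N(0,I_d)$ is independent of $\mathcal A\vee\mathcal B\vee\mathcal C$. Then every Borel$\,\otimes\,\mathcal C$-measurable $\Phi:\mathbb R^d\times\Omega\to[0,1]$ satisfies*

$$|\mathbb E\,\Phi(Y,\cdot)-\mathbb E\,\varphi(Y)|\le23\,K e^{b}\delta^{1/3},\qquad\text{where }\varphi(y):=\mathbb E\,\Phi(y,\cdot).$$

Calibrating noise to the fluctuations of a statistic is an idea from adaptive data analysis [21, 22]. Here the single observed distance $\|X-X'\|$ certifies that the noise is large enough. No concentration of $X$ or $X'$ is assumed, which is what keeps logarithmic factors out of our rates.

A *phase* with parameters $(u,\lambda,k)$ splits $4k$ consecutive observations into four blocks of length $k$. It runs $\mathrm{SGD}(u,\lambda)$ separately on the first and third blocks, obtaining $X$ and $X'$, and ignores the other two blocks. Let $s$ be the smallest element of $\{2^{2-i}/\lambda:1\le i\le k\}$ with $s\ge\|X-X'\|$. It exists because $\|X-X'\|\le2/\lambda$. The phase returns

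$$U:=\Pi\Big(\frac{X+X'}2+\frac s{\sqrt k}\,\xi\Big)$$

with a fresh $\xi\sim N(0,I_d)$.

The *localized method* with start $U_0:=u$ and parameter $\lambda$ runs $J:=\lceil\log_2n\rceil$ consecutive phases. Phase $j$ produces $U_j$ and has parameters $(U_{j-1},\lambda_j,k_j)$, where

$$\lambda_j:=2^j\lambda,\qquad k_j:=\lfloor n/(8j^2)\rfloor .$$

Note that $\sum_j4k_j\le n$. The output is $\hat w:=U_J$. For the finitely many $n$ with $n<8J^2$, the method returns $u$ instead.

**Theorem 2.7.** *There is a universal constant $C$ such that for every loss, every process in $\mathfrak A_1$, all $u,w\in W$, and all $\lambda>0$, the localized method satisfies*

$$\mathbb E\,\mathcal R(\hat w)\le\mathcal R(w)+\lambda\|w-u\|^2+\frac C\lambda\Big(\frac1n+\frac d{n^2}\Big)+\frac Cn .$$

*In particular, $u=0$ and $\lambda=(1/n+d/n^2)^{1/2}$ give expected excess risk $O(n^{-1/2}+\sqrt d/n)$.*

The method makes one pass over the data, evaluates at most one subgradient per observation, and stores a constant number of vectors.

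## 3 Lower Bounds for Markov Chains

Subsection 3.1 constructs chains on which any method that follows the signal in the data incurs a penalty that the data do not show. Subsection 3.2 combines this construction with the upper bounds.

### 3.1 A Family of Hard Chains

Let $n\ge\tau\ge2$ and $\ell:=\lceil8n/\tau\rceil$. Suppose that $\gamma$ satisfies

$$\ell^{-1/2}\le\gamma\le\min\Big\{\frac{\sqrt d}{200\,\ell},\ \ell^{-1/4},\ \Big(\frac H\ell\Big)^{1/3}\Big\},\tag{5}$$

and put $r:=1/(\gamma\sqrt\ell)$.

For every integer $s\ge1$ there is an $8$-regular multigraph on $s^2$ vertices whose nontrivial adjacency eigenvalues have modulus at most $5\sqrt2$; see [23, Theorem 8.2]. Its sixth power has degree $D:=2^{18}$. We may therefore fix a $D$-regular multigraph on $N:=D^{2\ell}$ vertices whose random walk has all nontrivial eigenvalues in $[-\frac12,\frac12]$.

Let $(X_i)$ start at a uniform vertex, take a step of this walk with probability $2/\tau$, and otherwise stay where it is. This chain is stationary and reversible. Its nontrivial eigenvalues lie in $[1-3/\tau,\,1-1/\tau]$, and so have modulus at most $1-1/\tau$.

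Let $\mathcal S$ be the family of vertex sets of walks with fewer than $\ell$ steps. For a vertex $x$, let $\mathcal S_x$ consist of those $S\in\mathcal S$ at graph distance at least $\ell$ from $x$. The observation space $Z$ consists of the triples $z=(x,g,(a_S)_{S\in\mathcal S_x})$ with $g,a_S\in\mathbb R^d$. We define

$$K(z):=\{w\in\mathbb R^d:\langle a_S,w\rangle\le r/16\text{ for all }S\in\mathcal S_x\},$$

$$L(z,w):=-\tfrac12\langle\Pi(g/4),w\rangle+\tfrac12\,\psi_H\big(\operatorname{dist}(w,K(z))\big).$$

Here $\psi_H(t):=Ht^2/2$ for $t\le1/H$ and $\psi_H(t):=t-1/(2H)$ otherwise, while $\psi_\infty(t):=t$. For finite $H$, the function $\psi_H(\operatorname{dist}(\cdot,K(z)))$ is the Moreau envelope of the distance to a convex set containing $0$. Hence $L$ is an $H$-smooth loss.

The loss is fixed and known to the learning method, and the process is chosen at random. Let $v$ and $e_x$, one for each vertex $x$, be independent $N(0,I_d/d)$ vectors that are also independent of $(X_i)$. Put

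$$a_S:=\ell^{-1/2}\sum_{y\in S}e_y,\qquad z_x:=\big(x,\ \gamma v+e_x,\ (a_S)_{S\in\mathcal S_x}\big),\qquad Z_i:=z_{X_i}.$$

The map $x\mapsto z_x$ is injective, so $(Z_i)\in\mathfrak M_\tau$ for every value of the Gaussian vectors. Finally, write

$$\bar e:=\frac1N\sum_xe_x,\qquad\Psi(w):=\frac1{2N}\sum_x\psi_H\big(\operatorname{dist}(w,K(z_x))\big).$$

**Proposition 3.1.** *Let $\hat w\in W$ be the output of any learning method. With probability at least $1/2$ over the Gaussian vectors, the trajectory, and the method's randomness, both of the following hold.*

*i) We have $\frac34\le\|v\|^2\le\frac54$, $\ \|\bar e\|\le2^{-12}\gamma$, $\ \Psi(v/\|v\|)=0$, and*
$$\mathcal R(w)=-\tfrac18\langle\gamma v+\bar e,w\rangle+\Psi(w),\qquad w\in\mathbb R^d .$$

*ii) We have $\langle v,\hat w\rangle\le\frac14$ or $\Psi(\hat w)\ge2^{-13}\gamma$.*

The reason is that an output correlated with $v$ must have inner product of order $r$ with $a_S$, where $S$ is the set of visited vertices. Most states penalize this direction, but no visited state does. There are only $e^{O(\ell)}$ possible sets $S$, so the penalties leave $v$ unaffected as soon as $r\gg\sqrt{\ell/d}$. This condition produces the term $\sqrt d/\ell$ in (5).

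### 3.2 The Minimax Rates

**Theorem 3.2.** *There are universal constants $c,C>0$ with the following property. Let $d\ge1$, $H\in(0,\infty]$, $n\ge\tau\ge2$, $m:=n/\tau$, and*

$$\rho:=\frac1{\sqrt m}+\min\Big\{\frac{\sqrt d}m,\ \frac1{m^{1/4}},\ \Big(\frac Hm\Big)^{1/3}\Big\}.$$

*Then*

$$c\rho\le\mathcal E_n(\mathfrak M_\tau,d,H)\le\mathcal E_n(\mathfrak A_\tau,d,H)\le C\rho .$$

Equivalently, for small $\varepsilon$, the number of observations necessary and sufficient for expected excess risk $\varepsilon$ is of order

$$\tau\Big(\frac1{\varepsilon^2}+\min\Big\{\frac{\sqrt d}\varepsilon,\ \frac1{\varepsilon^4},\ \frac H{\varepsilon^3}\Big\}\Big).$$

The result for strongly convex objectives has the same structure.

**Theorem 3.3.** *In the setting of Theorem 3.2, let $\mu>0$. Then $\mathcal E^\mu_n(\mathfrak M_\tau,d,H)$ and $\mathcal E^\mu_n(\mathfrak A_\tau,d,H)$ both lie within universal constant factors of*

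$$\frac1\mu\Big(\frac1m+\min\Big\{\frac d{m^2},\ \frac1{\sqrt m},\ \frac H{\mu m}\Big\}\Big).$$

For $d=O(m)$ both theorems give the rates of $m$ independent observations, even for the chain of Example 2.3. In high dimensions, the fast rate $1/(\mu m)$ for nonsmooth losses degrades to $1/(\mu\sqrt m)$.

For geometrically $\beta$-mixing data, the rate $m^{-1/2}$ is attainable up to logarithms in every dimension [2]. Theorem 3.2 thus separates geometric $\alpha$-mixing from geometric $\beta$-mixing by a polynomial factor. There is no conflict with the bound $(t_{\rm mix}/n)^{1/2}$, because the hard chains have not mixed after $n$ steps.

The expression $m^{-1/2}+\sqrt d/m$ is also the optimal rate of differentially private convex optimization, apart from the privacy parameters [24]. In contrast to the private rate, ours stops growing with the dimension.

Stationarity of a chain can be relaxed to a warm start. If the initial distribution has $\chi^2$-divergence $\chi^2$ from $P$, then discarding $k$ observations brings the trajectory within total variation distance $\frac12\chi e^{-k/\tau}$ of a stationary one. The expected excess risk on $W$ therefore changes by at most $\chi e^{-k/\tau}$. Our methods do require an upper bound on $\tau$, and we do not determine the rates under subgeometric $\alpha$-mixing.

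## 4 Proofs

### 4.1 Proofs from Subsection 2.3

**Proof of Proposition 2.5.** Write $p:=p_{u,\lambda}$. Every subgradient of $\mathcal R$ at $p$ has the form $\mathbb E_Ph$, where $h$ is measurable and $h(z)$ is a subgradient of $L(z,\cdot)$ at $p$ for $P$-almost all $z$; see [25]. By optimality of $p$, we can choose such an $h$ with

$$q(w):=\langle\mathbb E_Ph+\lambda(p-u),\,w-p\rangle\ge0,\qquad w\in W.$$

The function $h$ does not depend on the sample, and $\|h\|\le1$ almost surely.

Since $\eta_t\lambda\le1$ and $\Pi u=u$, we have

$$\|w_{t+1}-u\|\le(1-\eta_t\lambda)\|w_t-u\|+\eta_t .$$

Induction gives $\|w_t-u\|\le1/\lambda$, and hence $\|\bar w-u\|\le1/\lambda$. It also shows that $d_t:=\nabla L(Z_t,w_t)+\lambda(w_t-u)$ has norm at most $2$. Consequently, $\|w_{t+1}-w_t\|\le2\eta_t$ and

$$\|w_{t+1}-p\|^2\le\|w_t-p\|^2-2\eta_t\langle d_t,w_t-p\rangle+4\eta_t^2 .\tag{6}$$

Monotonicity of the subdifferential of $L(Z_t,\cdot)$ yields

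$$\langle d_t,w_t-p\rangle\ge\langle h(Z_t)-\mathbb E_Ph,\,w_t-p\rangle+q(w_t)+\lambda\|w_t-p\|^2 .\tag{7}$$

Now write $w_t-p=(u-p)+\sum_{j=1}^{t-1}(w_{t-j+1}-w_{t-j})$. The first term is deterministic, and the $j$-th summand depends only on $Z_1,\dots,Z_{t-j}$. Using (1) and $j(t-j+1)\ge t$, we find

$$\big|\mathbb E\langle h(Z_t)-\mathbb E_Ph,\,w_t-p\rangle\big|\le\sum_{j=1}^{t-1}\frac{40\,e^{-j}}{\lambda(t-j+1)}\le\frac{40}{\lambda t}\sum_{j\ge1}je^{-j}\le\frac{40}{\lambda t}.\tag{8}$$

With $\Delta_t:=\mathbb E\|w_t-p\|^2$, inequalities (6)–(8) give

$$\mathbb E\,q(w_t)+\frac\lambda2\Delta_t\le\frac\lambda4\big((t-1)\Delta_t-(t+1)\Delta_{t+1}\big)+\frac{44}{\lambda t}.$$

Multiply by $t$ and sum over $t\le k$. The first term on the right telescopes to a nonpositive number, so Jensen's inequality gives

$$\mathbb E\Big[q(\bar w)+\frac\lambda2\|\bar w-p\|^2\Big]\le\frac{88}{\lambda k}.$$

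Since $q\ge0$, this proves (2). If $L$ is $H$-smooth with $H<\infty$, then for $w\in W$,

$$G_{u,\lambda}(w)-G_{u,\lambda}(p)\le q(w)+\frac{\lambda+H}2\|w-p\|^2\le\frac{\lambda+H}\lambda\Big(q(w)+\frac\lambda2\|w-p\|^2\Big),$$

and (3) follows. ∎

### 4.2 Proofs from Subsection 2.4

**Proof of Theorem 2.6.** Let $\phi_s$ be the density of $N(0,s^2I_d)$. For each value $s$ of $\sigma$, define the $\mathcal A\vee\mathcal B$-measurable random function

$$\pi_s(y):=\mathbf 1_{\{\sigma=s\}}\,\phi_s\big(y-\tfrac12(X+X')\big).$$

Integrating out $\xi$ shows that

$$\mathbb E\,\Phi(Y,\cdot)-\mathbb E\,\varphi(Y)=\sum_s\int\operatorname{Cov}\big(\pi_s(y),\Phi(y,\cdot)\big)\,dy .$$

It suffices to bound each summand in absolute value by $23e^b\delta^{1/3}$.

Fix $s$ and put $f(y):=\phi_s(y-X)^{1/2}$ and $f'(y):=\phi_s(y-X')^{1/2}$. These are random unit vectors in $L_2(\mathbb R^d)$, measurable with respect to $\mathcal A$ and $\mathcal B$, respectively. The parallelogram identity gives

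$$f(y)f'(y)=\phi_s\big(y-\tfrac12(X+X')\big)\exp\Big(-\frac{\|X-X'\|^2}{8s^2}\Big),$$

and therefore $\pi_s\le e^bff'$.

Let $\bar f:=\mathbb Ef$ and $\bar f':=\mathbb Ef'$, both of which have $L_2$-norm at most $1$. With $M:=\delta^{-1/3}$, define

$$f_>:=f\,\mathbf 1_{\{f>M\bar f'\}},\qquad f'_>:=f'\,\mathbf 1_{\{f'>M\bar f\}} .$$

The function $f_>$ is $\mathcal A$-measurable, has norm at most $1$, and satisfies $f_>\bar f'\le f^2/M$ pointwise. Applying (1) in $L_2(\mathbb R^d)$ gives

$$\mathbb E\langle f_>,f'\rangle\le\mathbb E\langle f_>,\bar f'\rangle+10\delta\le\frac1M+10\delta .$$

The same bound holds for $\mathbb E\langle f,f'_>\rangle$.

Let $\tilde\pi_s:=\pi_s\mathbf 1_{\{f\le M\bar f',\ f'\le M\bar f\}}$. Then $0\le\pi_s-\tilde\pi_s\le e^b(f_>f'+ff'_>)$. Since $|\Phi-\varphi|\le1$, we obtain

$$\int\big|\operatorname{Cov}\big(\pi_s(y)-\tilde\pi_s(y),\Phi(y,\cdot)\big)\big|\,dy\le2e^b\Big(\frac1M+10\delta\Big).\tag{9}$$

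On the other hand, $\tilde\pi_s(y)$ lies between $0$ and the deterministic number $e^bM^2\bar f(y)\bar f'(y)$. Write $\tilde\pi_s(y)$ and $\Phi(y,\cdot)$ as integrals of the indicators of their upper level sets. Each pair of indicators has covariance at most $\delta$ in absolute value, so

$$\int\big|\operatorname{Cov}\big(\tilde\pi_s(y),\Phi(y,\cdot)\big)\big|\,dy\le\delta e^bM^2\langle\bar f,\bar f'\rangle\le\delta e^bM^2 .\tag{10}$$

The right sides of (9) and (10) add up to $e^b(3\delta^{1/3}+20\delta)\le23e^b\delta^{1/3}$. ∎

The next lemma records the two properties of a phase that we need.

**Lemma 4.1.** *Let $U$ be the output of a phase with fixed parameters $(u,\lambda,k)$, applied to consecutive observations of a process in $\mathfrak A_1$. Then*

$$\mathbb E\|U-p_{u,\lambda}\|^2\le\frac{2820}{\lambda^2}\Big(\frac1k+\frac d{k^2}\Big).\tag{11}$$

*Moreover, let $F(y,\cdot)\in[0,2]$ be a jointly measurable function of $y\in W$ and the observations after the phase, and let $V(y):=\mathbb EF(y,\cdot)$. Then*

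$$\mathbb EF(U,\cdot)\le\mathbb EV(U)+46\,ke^{-k/5}.\tag{12}$$

**Proof.** By (2), the midpoint of $X$ and $X'$ has mean squared distance at most $176/(\lambda^2k)$ from $p_{u,\lambda}$, and $\mathbb E\|X-X'\|^2\le704/(\lambda^2k)$. Since $s\le\max\{2\|X-X'\|,\,2^{2-k}/\lambda\}$, it follows that $\mathbb Es^2\le2820/(\lambda^2k)$. Given the observations, the noise is centered and has mean squared norm $ds^2/k$. The projection does not increase the distance to $p_{u,\lambda}$, so (11) follows.

For (12), apply Theorem 2.6 to the $\sigma$-algebras generated by the first block, the third block, and the observations after the phase. We may take $\delta=e^{-k}$, $\sigma=s/\sqrt k$, $K=k$, $b=k/8$, and $\Phi(y,\cdot)=F(\Pi y,\cdot)/2$. Finally, $\frac13-\frac18\ge\frac15$. ∎

**Proof of Theorem 2.7.** Risks on $W$ differ by at most $2$. By enlarging $C$, we may thus assume $n\ge2$ and $n\ge8J^2$. Then $k_j\ge n/(16j^2)$ for all $j\le J$.

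Let $F_j(y,\cdot)$ be the excess risk obtained by running only the phases $j,\dots,J$ from the center $y\in W$, averaged over their Gaussian noise. It takes values in $[0,2]$ and depends only on the observations of these phases. Put $V_j(y):=\mathbb EF_j(y,\cdot)$, with $F_{J+1}(y,\cdot):=\mathcal R(y)-\mathcal R^*$. We claim that

$$V_j(y)\le\mathcal R(w)-\mathcal R^*+\frac{\lambda_j}2\|w-y\|^2+c_j,\qquad y,w\in W,\tag{13}$$

where

$$c_j:=\frac1{2\lambda_{J+1}}+\sum_{i=j}^J\bigg(\frac{2820}{\lambda_i}\Big(\frac1{k_i}+\frac d{k_i^2}\Big)+46\,k_ie^{-k_i/5}\bigg).$$

For $j=J+1$, the claim follows from the Lipschitz property and $t\le\lambda_{J+1}t^2/2+1/(2\lambda_{J+1})$.

Suppose that (13) holds for $j+1$. Fix $y$, let $p:=p_{y,\lambda_j}$, and let $U$ be the output of phase $j$ started at $y$. By (12) and the induction hypothesis with comparison point $p$,

$$V_j(y)=\mathbb EF_{j+1}(U,\cdot)\le\mathcal R(p)-\mathcal R^*+\lambda_j\,\mathbb E\|U-p\|^2+c_{j+1}+46\,k_je^{-k_j/5}.$$

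By (11), the right side is at most $\mathcal R(p)-\mathcal R^*+c_j$. The definition of $p$ gives $\mathcal R(p)\le\mathcal R(w)+\frac{\lambda_j}2\|w-y\|^2$, which completes the induction.

It remains to take $j=1$ and $y=u$. We have $\lambda_1/2=\lambda$ and

$$c_1\le\frac1{4n\lambda}+\frac{2820\cdot256}\lambda\Big(\frac1n+\frac d{n^2}\Big)\sum_{i\ge1}\frac{i^4}{2^i}+46\,Jn\exp\Big(-\frac n{80J^2}\Big).$$

The series converges, and the last term is $O(1/n)$. ∎

### 4.3 Proofs from Subsection 3.1

**Proof of Proposition 3.1.** Condition (5) implies

$$\gamma\le r\le1,\qquad Hr^2\ge\gamma,\qquad d\ge dr^2\ge40000\,\ell .\tag{14}$$

We use three properties of the graph. First, $|\mathcal S|\le ND^\ell\le e^{38\ell}$. Second, if $x\in S\in\mathcal S$, then all of $S$ is within distance $\ell-1$ of $x$, so every member of $\mathcal S_x$ is disjoint from $S$. Third, every $S\in\mathcal S$ belongs to $\mathcal S_x$ for at least half of the vertices $x$. Indeed, the remaining vertices lie in a ball of radius $2\ell-2$, which has at most $D^{2\ell-1}\le N/2$ elements.

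We begin with i). Chebyshev's inequality, together with $\gamma^2\ge1/\ell$, gives

$$\mathbb P\big(|\|v\|^2-1|>\tfrac14\big)\le\frac{32}d,\qquad\mathbb P\big(\|\bar e\|>2^{-12}\gamma\big)\le\frac{2^{24}\ell}N\le2^{-12}.$$

Each $e_x$ and each $a_S$ is a centered Gaussian vector with covariance at most $I_d/d$, and is independent of $v$. Gaussian concentration and union bounds therefore yield

$$\mathbb P\Big(\max_x\|e_x\|>2\ \text{ or }\ \max_S\|a_S\|>2\Big)\le2e^{38\ell-d/2},$$

$$\mathbb P\Big(\max_S\big\langle a_S,v/\|v\|\big\rangle>r/16\Big)\le e^{38\ell-dr^2/512}.$$

By (14), these four probabilities sum to less than $1/8$. Outside the four events, $v/\|v\|$ lies in every $K(z_x)$. Also $\|\gamma v+e_x\|\le4$ for all $x$, so the projection in the definition of $L$ is inactive. As $P$ is uniform on the points $z_x$, assertion i) follows.

We turn to ii). The expected number of steps of the walk taken by $X_1,\dots,X_n$ is at most $2n/\tau\le\ell/4$. With probability at least $3/4$, fewer than $\ell$ steps are taken. Condition on such a trajectory, and let $S\in\mathcal S$ be its vertex set. By the second graph property, the observations are functions of

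$$(\gamma v+e_y)_{y\in S}\qquad\text{and}\qquad(e_y)_{y\notin S}.\tag{15}$$

Consider

$$\zeta:=v-\gamma\sum_{y\in S}e_y=v-\frac{a_S}r .$$

For $y\in S$, its cross-covariance with $\gamma v+e_y$ is $(\gamma-\gamma)I_d/d=0$. It is also uncorrelated with $e_y$ for $y\notin S$. All these vectors are jointly Gaussian, so $\zeta$ is independent of (15) and hence of $\hat w$. Thus

$$\mathbb E\langle\zeta,\hat w\rangle^2\le\frac{1+\gamma^2\ell}d\le\frac2{dr^2}.$$

It follows that $|\langle\zeta,\hat w\rangle|>1/8$ has probability at most $128/(dr^2)\le1/8$.

By a union bound, with probability at least $1/2$ none of the exceptional events occurs. Suppose that this is the case and that $\langle v,\hat w\rangle>1/4$. Then

$$\langle a_S,\hat w\rangle=r\,\langle v-\zeta,\hat w\rangle\ge r/8 .$$

Since $\|a_S\|\le2$, we have $\operatorname{dist}(\hat w,K(z_x))\ge r/32$ whenever $S\in\mathcal S_x$. The third graph property, the inequality $\psi_H(t)\ge\frac12\min\{t,Ht^2\}$, and (14) now give

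$$\Psi(\hat w)\ge\tfrac14\,\psi_H(r/32)\ge2^{-13}\gamma .\qquad∎$$

### 4.4 Proofs from Subsection 3.2

The terms $m^{-1/2}$ and $1/(\mu m)$ come from a standard two-point argument.

**Lemma 4.2.** *In the setting of Theorem 3.2,*

$$\mathcal E_n(\mathfrak M_\tau,d,H)\ge\frac1{16\sqrt m},\qquad\mathcal E^1_n(\mathfrak M_\tau,d,H)\ge\frac1{128\,m}.$$

**Proof.** Let $Z=\{-1,1\}$ and $L(z,w)=-z\langle\theta,w\rangle$ for a unit vector $\theta$. Let $P_\pm$ have mean $\pm a$, where $a:=1/(4\sqrt m)$. Consider the stationary chains that redraw their state from $P_\pm$ with probability $1/\tau$ and otherwise keep it. Both belong to $\mathfrak M_\tau$.

The expected number of draws up to time $n$ is at most $2m$, and $\mathrm{KL}(P_+\|P_-)\le4a^2$. The two trajectory distributions therefore have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, for one of the two signs, $\pm\langle\theta,\hat w\rangle\le0$ has probability at least $1/4$. On this event the excess of $\mathcal R$ is at least $a$, and the excess of $\mathcal R^1$ is at least $a^2/2$. ∎

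**Proof of Theorem 3.2.** For the upper bound, thin the process as in Subsection 2.1. Then use whichever is best among Theorem 2.7 and the two choices of $\lambda$ following (4).

For the lower bound, let $\gamma$ be the minimum on the right of (5). Since $8m\le\ell\le9m$, we have $\rho=O(\ell^{-1/2}+\gamma)$. If $\gamma<\ell^{-1/2}$, Lemma 4.2 suffices. Otherwise Proposition 3.1 applies, and on its event

$$\mathcal R(\hat w)-\mathcal R^*\ge\mathcal R(\hat w)-\mathcal R\Big(\frac v{\|v\|}\Big)\ge\frac\gamma8\big(\|v\|-\langle v,\hat w\rangle\big)+\Psi(\hat w)-2^{-14}\gamma .$$

The first two terms on the right are nonnegative. By ii), one of them is at least $2^{-13}\gamma$. The excess risk is thus at least $2^{-14}\gamma$ with probability at least $1/2$, and it is always nonnegative. Consequently, some value of the Gaussian vectors defines a chain in $\mathfrak M_\tau$ on which the expected excess risk is at least $2^{-15}\gamma$. ∎

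**Proof of Theorem 3.3.** For $a>0$, replacing $L(z,w)$ by $L(z,aw)/a$ and $(\mu,H)$ by $(a\mu,aH)$ divides the regularized excess risks by $a$. Hence $\mu\,\mathcal E_n^\mu$ depends on $(\mu,H)$ only through $\kappa:=H/\mu$. For each $\kappa$ we may therefore choose a convenient $\mu$.

For the upper bound, take $\mu=1$. After thinning, we may assume that we have $n$ observations of a process in $\mathfrak A_1$. The minimizer $p$ of $\mathcal R^1$ has norm at most $1$, so $p=p_{0,1}$. Moreover, $\mathcal R^1=G_{0,1}$ is $2$-Lipschitz on $W$. Thus (2) and (3) give the bounds $O(n^{-1/2})$ and $O((1+\kappa)/n)$.

To obtain $O(1/n+d/n^2)$, we may assume $n\ge8$. Run one phase with parameters $(0,1,\lfloor n/8\rfloor)$. By (11), its output satisfies $\mathbb E\|U-p\|^2=O(1/n+d/n^2)$. At least $n/2$ observations remain. On these, run the localized method with start $U$ and $\lambda=1$ for the loss

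$$\tfrac12\big(L(z,w)+\psi_1(\|w\|)\big),$$

whose risk equals $\mathcal R^1/2$ on $W$. Inequality (12) and Theorem 2.7 with comparison point $p$ give

$$\mathbb E\,\mathcal R^1(\hat w)-\mathcal R^1(p)\le2\,\mathbb E\|U-p\|^2+O\Big(\frac1n+\frac d{n^2}\Big),$$

as required.

For the lower bound, put

$$\gamma:=\min\Big\{\frac{\sqrt d}{200\,\ell},\ \ell^{-1/4},\ \Big(\frac\kappa{4\ell}\Big)^{1/2}\Big\}.$$

We must show that $\mu\,\mathcal E_n^\mu$ is at least a constant multiple of $1/\ell+\gamma^2$. If $\gamma<\ell^{-1/2}$, this follows from Lemma 4.2. Otherwise take $\mu:=\gamma/4$ and $H:=\kappa\mu$, so that (5) holds.

Given a method with output $\tilde w\in\mathbb R^d$, apply Proposition 3.1 to $\hat w:=\Pi\tilde w$. On the event of that proposition, $\mathcal R^\mu(w)$ differs by a constant from

$$\frac\gamma8\Big\|w-\frac{v+\bar e/\gamma}2\Big\|^2+\Psi(w).$$

The center of the quadratic lies in $W$, and $\Psi$ is convex and nonnegative with $\Psi(0)=0$. Therefore $\mathcal R^\mu(\tilde w)\ge\mathcal R^\mu(\hat w)$. Also $\Psi(v/2)=0$, since $v/2$ lies on the segment from $0$ to $v/\|v\|$. It follows that

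$$\mathcal R^\mu(\tilde w)-\mathcal R^\mu(v/2)\ge\frac\gamma8\|\hat w-v/2\|^2+\Psi(\hat w)-2^{-14}\gamma .$$

If $\langle v,\hat w\rangle\le1/4$, then $\langle v,v/2-\hat w\rangle\ge1/8$, and so $\|\hat w-v/2\|^2\ge1/80$. Otherwise $\Psi(\hat w)\ge2^{-13}\gamma$. In both cases the right side is at least $2^{-14}\gamma$. Averaging as in the previous proof gives $\mu\,\mathcal E_n^\mu(\mathfrak M_\tau,d,H)\ge2^{-17}\gamma^2$. ∎

## References

[1] J. Duchi, A. Agarwal, M. Johansson, and M. Jordan. Ergodic mirror descent. *SIAM J. Optim.*, 22, 2012.

[2] A. Agarwal and J. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Trans. Inform. Theory*, 59, 2013.

[3] R. Dorfman and K. Levy. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.

[4] M. Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.

[5] A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, and E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS*, 2023.

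[6] D. Sarkar, A. Chakrabartty, and V. Aggarwal. High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence. arXiv:2606.26316, 2026.

[7] T. Sun, Y. Sun, and W. Yin. On Markov chain gradient descent. *NeurIPS*, 2018.

[8] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*, 20, 2015.

[9] D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

[10] I. Steinwart, D. Hush, and C. Scovel. Learning from dependent observations. *J. Multivariate Anal.*, 100, 2009.

[11] V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: optimal rates in linear time. *STOC*, 2020.

[12] D. Davis, D. Drusvyatskiy, L. Xiao, and J. Zhang. From low probability to high confidence in stochastic convex optimization. *J. Mach. Learn. Res.*, 22, 2021.

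[13] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.

[14] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[15] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. Roy. Information complexity of stochastic convex optimization: applications to generalization, memorization, and tracing. *ICML*, 2024.

[16] H. Dehling and W. Philipp. Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.*, 10, 1982.

[17] F. Han and W. B. Wu. Probability inequalities for high dimensional time series under a triangular array framework. arXiv:1907.06577, 2019.

[18] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

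[19] R. Bradley. Approximation theorems for strongly mixing random variables. *Michigan Math. J.*, 30, 1983.

[20] H. Dehling. A note on a theorem of Berkes and Philipp. *Z. Wahrsch. Verw. Gebiete*, 62, 1983.

[21] R. Bassily and Y. Freund. Typical stability. arXiv:1604.03336, 2016.

[22] V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. *COLT*, 2018.

[23] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43, 2006.

[24] R. Bassily, V. Feldman, K. Talwar, and A. Thakurta. Private stochastic convex optimization with optimal rates. *NeurIPS*, 2019.

[25] D. Bertsekas. Stochastic optimization problems with nondifferentiable cost functionals. *J. Optim. Theory Appl.*, 12, 1973.
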